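# How Many Annotators Does Soft-Dice Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal solutions to the soft-Dice loss are known when its target is the exact marginal probability of foreground. In practice, only $k$ annotations of an image are available. This paper asks whether any loss computed from $k$ independent annotations has the same optimal solutions. For images with $N\ge2$ voxels, it is shown that such a loss exists if and only if $k\ge N$. Approximation is far cheaper. Among all losses on hard segmentations, the smallest worst-case shortfall in Dice is $\exp(-\Theta(\sqrt k+k/\log(N/k)))$ when $N/k$ is large. Hence $\Theta(\log^2(1/\epsilon))$ annotators are necessary and sufficient for accuracy $\epsilon$ at every resolution. Finally, it is shown that the usual practice of averaging the annotations can lose more than $0.04$ in Dice, however large $k$ is.

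## 1. Introduction

Models for medical image segmentation are commonly trained with the soft-Dice loss and evaluated with the Dice metric. The labels are drawn by hand, and two experts rarely draw the same one. A label is therefore modelled as a random segmentation, and the target is taken to be its mean, the marginal function $m$.

For this target, soft-Dice is well understood. Nordström, Hult, Maki and Löfman [11] showed that its minimizers are binary, except at ties, and are obtained by thresholding $m$ at half the best attainable Dice score. Minimizing soft-Dice thus produces a Dice-optimal segmentation directly.

The marginal function is never observed, however. In the clinical experiments of [11], it is replaced by the average of five delineations. For cross-entropy such a replacement leaves the expected loss unchanged, since that loss is affine in its target. Soft-Dice has the volume of the target in its denominator, and so the replacement can move the optimal solutions.

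This raises the question of whether some other way of combining the annotations would leave the optimal solutions in place. If none does, it is natural to ask how close one can get. Both questions are answered here, with no assumption of smoothness, convexity or symmetry on the loss.

**Contributions:** The number of annotators needed to reproduce the optimal solutions to soft-Dice is shown to equal the number of voxels. With fewer annotators, the best possible Dice regret is determined up to constant factors in the exponent. The upper bounds come from explicit losses, and averaging is shown to miss them by a wide margin.

## 2. Related work

The threshold form of the optimal solutions was established for the $\mathrm F_1$ metric in [6], for Dice in [9] and for soft-Dice in [11]. It is observed in [9, 11] that the expected score against a sampled label equals the score against $m$ when all labels have the same volume. In that case one annotator suffices. The volume bias of the expected soft-Dice loss is studied in [3], and training with averaged annotations in [14, 15]. These works concern particular losses. In [10], Dice-optimal segmentations are instead recovered by estimating $m$ with cross-entropy and then computing the threshold.

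Losses that take several independent observations were introduced to property elicitation by Casalaina-Martin, Frongillo, Morgan and Waggoner [5], whose framework is used here. Their algebraic lower bounds come from the degree of the level sets of the quantity being predicted. The boundaries between Dice-optimal segmentations are quadrics, so their degree suggests only two annotators. Two independent samples do give an unbiased estimate of the gradient direction of a linear-fractional objective [1]. The lower bounds below measure the cost of joining such local comparisons into a single loss.

A different resource, the dimension of a convex surrogate for the expected $\mathrm F_1$ score, is bounded from below by Zhang [17]. That proof, like the one in Section A.4, uses a core of labels, many tied labels and a Cauchy matrix. It does not concern repeated observations.

Several tools are borrowed. The upper bounds use the classical separable approximation of $1/(x+y)$ associated with Zolotarev's problem [2, 12] and Newman's geometric nodes [8]. The lower bounds use symmetrization in the manner of [7]. They also use the fact, exploited in [16], that the expectation of a polynomial of an empirical mean is a polynomial in the reciprocal sample size. We are not aware of earlier bounds on the number of annotators needed by a loss for Dice.

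## 3. Preliminaries

### 3.1 Notation

The image consists of the voxels $[N]=\{1,\dots,N\}$. Let $\mathcal S=\{0,1\}^N$ be the hard segmentations, identified with subsets of $[N]$, and let $\mathcal M=[0,1]^N$ be the soft segmentations. Volumes are counted in voxels, $|c|=\sum_ic_i$. A noisy label $L$ has an arbitrary distribution $p$ on $\mathcal S$, and $m=\mathbb E[L]$ is its marginal function. The annotations $L_1,\dots,L_k$ are independent copies of $L$. Logarithms are natural.

### 3.2 Dice and soft-Dice

**Definition 1.** For $m,c\in\mathcal M$, with $0/0=0$,
$$
\mathrm D_m(c)\doteq\frac{2\langle c,m\rangle}{|c|+|m|},\qquad \mathrm{SD}_m(c)\doteq1-\mathrm D_m(c),\qquad \mathrm D_m^*\doteq\max_{s\in\mathcal S}\mathrm D_m(s).
$$

By [11, Theorem 1], the minimizers of soft-Dice form the set
$$
\mathcal M_m^*=\{c\in\mathcal M:\ c_i=1\text{ if }m_i>\mathrm D_m^*/2,\ \ c_i=0\text{ if }m_i<\mathrm D_m^*/2\}.\tag{1}
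$$
Its binary elements are exactly the Dice-optimal segmentations.

### 3.3 Problem description

**Definition 2.** A *$k$-annotator loss* is any function $\ell:\mathcal S\times\mathcal S^k\to\mathbb R$. Its risk and regret are
$$
\mathrm R_p(s)\doteq\mathbb E[\ell(s;L_1,\dots,L_k)],\qquad
\operatorname{reg}(\ell)\doteq\sup_p\ \max_{s\in\arg\min\mathrm R_p}\big(\mathrm D_m^*-\mathrm D_m(s)\big).
$$
The *minimax regret* is $\varepsilon(k,N)\doteq\inf_\ell\operatorname{reg}(\ell)$.

The definition covers every way of scoring a hard segmentation against $k$ annotations, such as Dice against their average, their majority vote or any other fused label.

A *soft* $k$-annotator loss and its risk are defined in the same way, with the first argument ranging over $\mathcal M$. Suppose that its risk always has a binary minimizer, as $\mathrm{SD}_m$ does. Then its minimizers over $\mathcal S$ are also minimizers over $\mathcal M$, and lower bounds on $\varepsilon(k,N)$ apply to it.

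## 4. Main results

Three results are presented, on exact recovery, approximate recovery and averaging. The proofs are given in the Supplementary Material.

**Theorem 1.** *For any $N\ge2$ and $k\ge1$, the following are equivalent.*

1. *$k\ge N$.*
2. *There is a soft $k$-annotator loss whose risk, for every $p$, is minimized exactly on $\mathcal M_m^*$.*
3. *$\varepsilon(k,N)=0$.*

In Theorem 1, the cost of exact recovery is identified as one annotator per voxel. With even one annotator fewer, the regret is bounded away from zero over all losses.

**Theorem 2.** *There is an absolute constant $C$ such that, for any $k\ge1$ and $N\ge6400k$,*
$$
C^{-1}e^{-C\Phi}\le\varepsilon(k,N)\le Ce^{-\Phi/C},\qquad \Phi=\sqrt k+\frac{k}{\log(N/k)}.
$$
*Moreover, $\varepsilon(k,N)\le21e^{-\sqrt k/6}$ for every $N$.*

In Theorem 2, two regimes appear. The exponent is of order $k/\log(N/k)$ until $\log N$ reaches order $\sqrt k$. Beyond that point it is of order $\sqrt k$, regardless of the resolution. In particular, the least $k$ with $\sup_N\varepsilon(k,N)\le\epsilon$ is $\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$.

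**Theorem 3.** *Let $\bar L=(L_1+\dots+L_k)/k$. For any $k\ge1$ and $N\ge200k$, there is a $p$ for which every minimizer of $c\mapsto\mathbb E[\mathrm{SD}_{\bar L}(c)]$, thresholded at $1/2$, gives a segmentation $s$ with*
$$
\mathrm D_m(s)<\mathrm D_m^*-0.04.
$$

In Theorem 3, averaging is seen to have regret bounded below by a constant throughout the range $N\ge6400k$ of Theorem 2.

## 5. Implications

All upper bounds derive from one family of losses. Given reference volumes $a_1,\dots,a_k>0$, let
$$
\ell_a(c;L_1,\dots,L_k)\doteq-\sum_{i=1}^k\frac{4a_i\langle c,L_i\rangle}{a_i+|c|}\prod_{j<i}\frac{(a_j-|L_j|)(a_j-|c|)}{a_j+|c|}\prod_{j>i}(a_j+|L_j|).\tag{2}
$$
This loss is smooth in $c$ and takes $O(kN)$ arithmetic operations to evaluate. With $q(v)=\prod_j(a_j+v)$ and $r(v)=\prod_j\frac{a_j-v}{a_j+v}$, its risk is
$$
\mathrm R_p(c)=-q(|m|)\,\mathrm D_m(c)\,\big(1-r(|m|)\,r(|c|)\big).\tag{3}
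$$
The positive factor $q(|m|)$ does not affect the minimizers. This freedom allows a risk, which is a polynomial in $p$, to act as a rational approximation of Dice.

Rough knowledge of the size of an organ makes (3) very accurate. If all $a_j$ equal a volume $v$, and $|m|$ and $|c|$ lie in $[v/2,2v]$, then $|r(|m|)r(|c|)|\le9^{-k}$. For five annotators this is below $2\cdot10^{-5}$.

On the continuous domain used in [11], no finite number of annotators reproduces the optimal solutions to soft-Dice. A loss that did so could be restricted to step functions on $k+1$ equal cells, contradicting Theorem 1.

The results also separate the two known routes to a Dice-optimal segmentation. Cross-entropy followed by the computed threshold of [6, 10] is exact with one annotator. A loss whose minimizer is the segmentation itself needs $N$.

## 6. Conclusion

The optimal solutions to soft-Dice have been studied when the marginal function is accessible only through finitely many annotations. Reproducing them exactly takes as many annotators as there are voxels. Reproducing their Dice score to within $\epsilon$ at all resolutions takes $\Theta(\log^2(1/\epsilon))$ annotators, and averaging does not achieve this with any number.

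**Limitations:** (1) The lower bounds are worst-case statements and use labels whose volume varies considerably. They do not cover losses with fractional minimizers that are then post-processed. (2) Only population risks are analysed. The variance of (2) may be large, and no training experiments are reported. (3) The loss attaining the resolution-free bound depends irregularly on the predicted volume and is not proposed for practical use. (4) Constants are not optimized, and no matching lower bound is proved for $k<N<6400k$.

# Supplementary Material

## A. Proofs

Throughout, $s+i$ means $s\cup\{i\}$. Since
$$
\mathrm R_p(s)=\sum_{l_1,\dots,l_k\in\mathcal S}\ell(s;l_1,\dots,l_k)\,p(l_1)\cdots p(l_k),
$$
the risk is a polynomial of total degree at most $k$ in any parameters on which $p$ depends affinely.

### A.1 Two basic facts

**Lemma 1.** *Let $m\ne0$, $s\in\mathcal S$, $\tau=\mathrm D_m(s)/2$ and $\beta>0$. Suppose that $m_i\ge\tau+\beta$ for $i\in s$ and $m_i\le\tau-\beta$ for $i\notin s$. Then any $c\in\mathcal M$, with $d=\|c-s\|_1$, satisfies*
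$$
\mathrm D_m(s)-\mathrm D_m(c)\ge\frac{2\beta d}{|s|+d+|m|}.
$$

*Proof.* Since $\langle s,m\rangle=\tau(|s|+|m|)$,
$$
\tau(|c|+|m|)-\langle c,m\rangle=\sum_i(s_i-c_i)(m_i-\tau)\ge\beta d.
$$
Multiply by $2/(|c|+|m|)$ and use $|c|\le|s|+d$. ∎

**Lemma 2.** *The loss (2) has the risk (3). Consequently, if $|r(|s|)|\le\delta$ for every nonempty $s$ in a class $\mathcal S'\subseteq\mathcal S$, then every minimizer of the risk over $\mathcal S'$ has Dice at least $\max_{\mathcal S'}\mathrm D_m-2\delta$.*

*Proof.* Put $v=|m|$ and $t=|c|$. If $v+t=0$, both sides of (3) vanish. Otherwise let
$$
b_j=\frac{(a_j-v)(a_j-t)}{(a_j+v)(a_j+t)},\qquad\text{so that}\qquad 1-b_j=\frac{2a_j(t+v)}{(a_j+v)(a_j+t)}.
$$
Each term of (2) is affine in each annotation. By independence, its expectation is obtained by replacing every $L_j$ with $m$, which gives
$$
\mathrm R_p(c)=-q(v)\,\mathrm D_m(c)\sum_i(1-b_i)\prod_{j<i}b_j.
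$$
The sum telescopes to $1-r(v)r(t)$. For the last claim, $|r(v)|\le1$ and $0\le\mathrm D_m\le1$, so $-\mathrm R_p/q(v)$ is within $\delta$ of $\mathrm D_m$ on $\mathcal S'$. ∎

### A.2 Proof of Theorem 1

The first part shows that statement 1 implies 2 and that 2 implies 3. The other three parts show that 3 implies 1.

**Part 1, sufficiency.** Let $k\ge N$ and $a_j=j$. Then $r(|s|)=0$ for every nonempty $s$, and (3) gives $\mathrm R_p=-q(|m|)\mathrm D_m$ on $\mathcal S$.

Define a soft loss at $c$ by averaging $\ell_a(s;\cdot)$ over a random $s$ with independent coordinates of means $c_i$. Its risk is minimal exactly when this $s$ is almost surely Dice-optimal. By (1), this means $c\in\mathcal M_m^*$, so statement 2 holds. Any loss as in statement 2 has regret zero when restricted to $\mathcal S$, which gives statement 3.

**Part 2, reduction to polynomials.** Suppose that $k\le N-1$ and that a sequence of losses has regret tending to zero. For $m$ in the simplex $\mathcal T=\{m\ge0:|m|\le1\}$, let $p(m)$ give probability $m_i$ to $\{i\}$ and the remaining probability to $\emptyset$. For each loss in the sequence and each nonempty $s$, form
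$$
P_s(m)=\sum_\pi\big(\mathrm R_{p(\pi m)}([N])-\mathrm R_{p(\pi m)}(\pi s)\big),
$$
where $\pi$ runs over the permutations of the voxels. These polynomials have degree at most $k$, satisfy $P_{[N]}=0$, and are symmetric in the sense that $P_{\pi s}(\pi m)=P_s(m)$.

Fix $m\in\mathcal T$ with a unique Dice-optimal segmentation $s$. Once the regret is small enough, $P_s(m)>P_{s'}(m)$ for all nonempty $s'\ne s$. Taking $m=(1,0,\dots,0)$ shows that the family $(P_s)$ is eventually nonzero.

Normalize the coefficient vectors of these families and pass to a convergent subsequence. The limit, again written $(P_s)$, is a nonzero symmetric family of degree at most $k$ with $P_{[N]}=0$, and
$$
P_s(m)\ge P_{s'}(m)\quad\text{whenever }m\in\mathcal T\text{ and }s\text{ is the unique Dice-optimal segmentation.}\tag{4}
$$

**Part 3, the threshold as a coordinate.** Let $I=\{2,\dots,N\}$ and $z_i=1-m_i$ for $i\in I$. For $B\subseteq I$, write $P_{[N]\setminus B}(m)=\tilde P_B(m_1,z)$. By symmetry, some $\tilde P_B$ is nonzero.

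For $s=[N]\setminus B$ one has $|s|+|m|-\langle s,m\rangle=N-\sum_{i\in B}z_i$. Hence, with $\zeta=1/(1-\tau)$, the equation $\mathrm D_m(s)=2\tau$ is equivalent to
$$
m_1=\mu_B(\zeta,z)\doteq N\zeta-2N+1+\sum_{i\in I}z_i+\sum_{i\in B}(1-\zeta z_i).
$$
Define the polynomials $G_B(\zeta,z)=\tilde P_B(\mu_B(\zeta,z),z)$. The claim of this part is that
$$
G_{B+i}(1/z_i,z)=G_B(1/z_i,z)\quad\text{identically in }z,\qquad i\in I\setminus B.\tag{5}
$$

Consider the point $\tau=m_2=\dots=m_N=1/(3N)$. There all $\mu_B$ coincide, and they give $|m|=N\tau/(1-\tau)<1$ and $m_1=\tau(1+|m|)>\tau$. So for $(\tau,m_2,\dots,m_N)$ near this point, each choice $m_1=\mu_B$ gives $m\in\mathcal T$ and $m_1>\tau$.

In this neighbourhood, take $m_i=\tau$, $m_j<\tau$ for $j\in B$, and $m_j>\tau$ for the other $j\in I$. If $m_i$ is raised slightly and $m_1=\mu_B$, Lemma 1 makes $[N]\setminus B$ uniquely optimal. If $m_i$ is lowered slightly and $m_1=\mu_{B+i}$, it makes $[N]\setminus(B+i)$ uniquely optimal.

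At $m_i=\tau$ one has $\zeta=1/z_i$ and $\mu_B=\mu_{B+i}$. Taking limits in (4) from both sides therefore proves (5) on an open set of $z$. Both sides of (5) are rational functions, so it holds identically.

**Part 4, a coefficient that cannot vanish.** Let $d$ be the largest degree in $m_1$ among the $\tilde P_B$, and let $A_B(z)$ be the coefficient of $m_1^d$ in $\tilde P_B$. Then $\deg A_B\le k-d$ and $A_\emptyset=0$. Each $G_B$ has degree at most $d$ in $\zeta$, and its coefficient of $\zeta^d$ is
$$
H_B(z)=\Big(N-\sum_{i\in B}z_i\Big)^dA_B(z).
$$

Let $b_i$ be the indicator of $i\in B$, and write $b^U=\prod_{i\in U}b_i$ and $z^U=\prod_{i\in U}z_i$. Any function $B\mapsto X_B$ has a unique expansion $\sum_U\hat X_Ub^U$, where
$$
\hat X_U=\sum_{B\subseteq U}(-1)^{|U\setminus B|}X_B.
$$
By (5), $\hat G_U$ vanishes at $\zeta=1/z_i$ for every $i\in U$. For generic $z$ these are $|U|$ distinct roots, so
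$$
\hat H_U=0\quad\text{if }|U|>d.\tag{6}
$$

Next, multiply (5) by $z_i^d$ and set $z_i=0$. This gives $H_{B+i}=H_B$, and hence $A_{B+i}=A_B$, at $z_i=0$. Thus $z_i$ divides $\hat A_U$ for $i\in U$. It follows that every nonzero term of the expansion
$$
A_B(z)=\sum_{\alpha,U}A_{\alpha,U}\,z^\alpha b^U
$$
satisfies $\emptyset\ne U\subseteq\operatorname{supp}\alpha$.

Choose a nonzero term with $j=|\operatorname{supp}\alpha|$ as large as possible. Since $j+d\le k\le N-1$, there is a set $E\subseteq I\setminus\operatorname{supp}\alpha$ with $d$ elements. Consider the coefficient of $z^\alpha z^Eb^{U\cup E}$ in $H_B$, after reducing by $b_i^2=b_i$.

This monomial involves $j+d$ different $z$-variables. A term of $A_B$ involves at most $j$ of them, and a term of $(N-\sum_iz_ib_i)^d$ at most $d$. The only contributions are therefore products
$$
(-1)^dd!\,z^{E'}b^{E'}\cdot A_{\alpha',U'}z^{\alpha'}b^{U'},\qquad |E'|=d,\quad E'\cap\operatorname{supp}\alpha'=\emptyset.
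$$
Here $E'$ ranges over the $d$-element subsets of $F=E\cup\{i\in U:\alpha_i=1\}$, and it determines $(\alpha',U')$. A permutation of $F$ taking $E$ to $E'$ takes $(\alpha,U)$ to $(\alpha',U')$, so symmetry gives $A_{\alpha',U'}=A_{\alpha,U}$. The coefficient is thus
$$
(-1)^dd!\binom{|F|}{d}A_{\alpha,U}\ne0.
$$
Since $|U\cup E|>d$, this contradicts (6). ∎

### A.3 Proof of Theorem 2, upper bounds

Reference volumes are first chosen for one interval. They are then applied to the whole range of volumes, and finally to separate bands.

**Part 1, geometric nodes.** This estimate follows Newman [8]. Let $A>0$, $R\ge2$, $j\ge1$, $h=(\log R)/j$ and $a_i=Ae^{ih}$ for $1\le i\le j$. For $t\in[A,AR]$, the $i$-th nearest node on the logarithmic scale is within distance $ih$ of $t$. Since $\frac{1-u}{1+u}\le e^{-2u}$ on $[0,1]$,
$$
\prod_{i\le j}\frac{|a_i-t|}{a_i+t}\le\prod_{i\le j}\frac{1-e^{-ih}}{1+e^{-ih}}\le\exp\Big(-2\sum_{i\le j}e^{-ih}\Big)\le\exp\Big(2-\frac j{\log R}\Big).\tag{7}
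$$
The last step uses $\sum_{i=1}^je^{-ih}\ge(1-1/R)/h-1$.

**Part 2, moderate resolution.** Let $N\ge k$. Use the nodes $1,\dots,\lfloor k/2\rfloor$ together with $\lceil k/2\rceil$ geometric nodes for $[k/2,N]$. Every factor of $r$ has modulus at most one on $[0,\infty)$. Hence (7) and Lemma 2 give
$$
\varepsilon(k,N)\le2\exp\Big(2-\frac{k}{2\log(2N/k)}\Big).\tag{8}
$$

**Part 3, arbitrary resolution.** The idea is to let the predicted volume encode the order of magnitude of $|m|$. Put $B=\lceil e^{\sqrt k}\rceil\ge3$. Let $l$ range over $1$ and the integers $l\ge2$ with $B^l\le N$. Define intervals $I_l$ and sets of positive integers $J_l$ by
$$
\begin{aligned}
I_1&=[0,B^2],& J_1&=\{1,\dots,B\}\cup\{t\le B^3:t\equiv1 \pmod 3\},\\
I_l&=[B^l,B^{l+1}],& J_l&=\{B^{l-1}<t\le B^{l+2}:t\equiv l \pmod 3\},\qquad l\ge2.
\end{aligned}
$$
The $I_l$ cover $[0,N]$. The $J_l$ are disjoint, and each meets $[N]$. As $J_l\subseteq[B^{l-1},B^{l+2}]$, (7) provides $k$ nodes $a^{(l)}$ for which
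$$
|r|\le\delta\doteq\exp\Big(2-\frac k{3\log B}\Big)\quad\text{on }J_l.
$$

Let $h_l(v)=\sum_{j=2}^l(B^j-v)$, with $h_1=0$. If $v\in I_{l_0}$, summing the successive differences gives
$$
h_l(v)\ge h_{l_0}(v)+\operatorname{dist}(v,I_l).\tag{9}
$$
For $|s|\in J_l$, define
$$
\ell(s;L_1,\dots,L_k)=h_l(|L_1|)+\omega\,\ell_{a^{(l)}}(s;L_1,\dots,L_k),
$$
where $\omega>0$ is so small that the second term always has modulus at most $1/2$. Give every other $s$ a constant loss larger than all these values.

Let $\hat s$ minimize the risk, with $|\hat s|\in J_l$, and put $v=|m|$. Since $h_l$ is affine, (9) gives $\operatorname{dist}(v,I_l)\le1$. By Lemma 2, $\hat s$ is within $2\delta$ of the best Dice score among segmentations with volume in $J_l$.

If $\mathrm D_m^*\le6/B$, then $\hat s$ loses at most $6/B$. Otherwise, let $s^*$ be Dice-optimal with volume $t$. From $\mathrm D_m^*\le2\min(t,v)/(t+v)$ it follows that $3v/B<t<Bv/3$. Hence $t\le B^{l+2}$, and $t>B^{l-1}+2$ if $l\ge2$.

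So either $t\in J_l$, or $t>B$ and one of $t-1$, $t-2$ lies in $J_l$. In the latter case, remove from $s^*$ its one or two voxels with the smallest marginals. This lowers Dice by at most $2/t<2/B$. In all cases, using $\log B\le2\sqrt k$,
$$
\varepsilon(k,N)\le6/B+2\delta\le21e^{-\sqrt k/6}.\tag{10}
$$
The smaller of (8) and (10) gives the upper bound in terms of $\Phi$. ∎

### A.4 Proof of Theorem 2, lower bound

A loss with small regret is first turned into a family of polynomials. Their behaviour near ties is then shown to give an approximate null vector of a Cauchy matrix, which the explicit inverse rules out.

**Part 1, parameters and tools.** Let $K=k+2$, and let $\Lambda\ge2$ be an integer with $N\ge264K\Lambda^3$. Put
$$
g=K\Lambda,\quad n=4g\Lambda,\quad h=\frac{\log\Lambda}K,\quad\Gamma=e^{\pi^2/(2h)},\quad\rho=n^{-13}\Gamma^{-3},\quad\gamma=\frac\rho{8k^2}.
$$
Then $g\ge6$, $n\ge48$ and $K\le n/16$. Suppose, for a contradiction, that $\operatorname{reg}(\ell)\le\gamma n^{-5}$.

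Two tools are needed. The first is Markov's inequality [4]: a polynomial of degree at most $k$ that is bounded by $M$ on an interval of length $D$ has derivative bounded by $2k^2M/D$ there.

Let $Y$ be a simplex whose vertices are $0$ and one of $\pm e_i$ for each $i$. Let $f$ have degree at most $k$, with $|f|\le M$ on $Y$. Applied to the segment from $y\in Y$ to a vertex $v$, the inequality gives $|\nabla f(y)\cdot(v-y)|\le2k^2M$. Subtracting the case $v=0$ gives $|\partial_if|\le4k^2M$ on $Y$. Iterating this in Taylor's formula yields
$$
|f(y+d)-f(y)|\le(e^{4k^2\|d\|_1}-1)M\le8k^2\|d\|_1M\tag{11}
$$
for $y\in Y$ and $4k^2\|d\|_1\le1$, even when $y+d\notin Y$.

The second tool concerns sequences of positive integers with $x_{j+1}=\lceil e^hx_j\rceil$. By induction, $x_j\le e^{(j-1)h}(x_1+j-1)$. Since $x_{j+d}/x_j\ge e^{dh}$,
$$
\prod_{l\le K,\ l\ne j}\frac{x_j+x_l}{|x_j-x_l|}\le\prod_{d\ge1}\coth^2\frac{dh}2\le\exp\Big(\frac2h\int_0^\infty\log\coth\frac v2\,dv\Big)=\Gamma.\tag{12}
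$$

**Part 2, a family of label distributions.** Let $\theta=g/(8n)$ and $\kappa=\theta/(2n^2)$. Reserve three disjoint sets of voxels: the *probes* $[n]$, a *core* $T$ of size $g$, and a *reservoir* of size $w=2n/\theta=64\Lambda n$. They fit because $N\ge66\Lambda n$.

For $x\in[2g,n]$ and $z\in[-2n,2n]^n$, let $p(x,z)$ be the following distribution, with the remaining probability on $\emptyset$.

| Label | Probability |
|---|---|
| the core | $\theta x/g$ |
| all probes | $\theta-\theta/n$ |
| the single probe $i$ | $\theta/n+\kappa z_i$ |
| the reservoir | $\big(x-g-\theta x-\sum_{i\le n}(\theta+\kappa z_i)\big)/w$ |

These numbers lie in $[2\theta,1/8]$, $[0,\theta]$, $[0,2\theta/n]$ and $[0,\theta/2]$, respectively, and their total is less than one. The family is affine in $(x,z)$. Probe $i$ has marginal $\theta+\kappa z_i$, and $|m|=x-g$. Thus, for $s\subseteq[n]$,
$$
\tfrac12\mathrm D_m(T\cup s)=\theta+\kappa t_s,\qquad t_s\doteq\frac{\sum_{i\in s}z_i}{x+|s|}.
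$$

Say that $s$ is *separated* at $(x,z)$ if $z_i\ge t_s+\gamma$ for $i\in s$ and $z_i\le t_s-\gamma$ for $i\in[n]\setminus s$. Since $|\kappa t_s|\le\theta/4$, Lemma 1 then applies to $T\cup s$ with $\beta=\kappa\gamma$. Every other segmentation loses at least $2\kappa\gamma/(2n+1)>\gamma n^{-5}$ in Dice, so $T\cup s$ is the unique minimizer of the risk.

Define
$$
P_s(x,z)=-\sum_\pi\mathrm R_{p(x,\pi z)}(T\cup\pi s),
$$
where $\pi$ runs over the permutations of the probes. These polynomials have total degree at most $k$ and satisfy $P_{\pi s}(x,\pi z)=P_s(x,z)$. Moreover,
$$
P_s(x,z)>P_{s'}(x,z)\quad\text{if }s\text{ is separated at }(x,z)\text{ and }s'\ne s.\tag{13}
$$

**Part 3, the gain from adding one voxel.** For $s\subseteq[n-1]$, define the simplex
$$
Y_s=\{y\in\mathbb R^{n-1}:\ \|y\|_1\le1,\ \ y_i\ge0\text{ for }i\in s,\ \ y_i\le0\text{ for }i\notin s\}.
$$
For any $y\in\mathbb R^{n-1}$ and $u\in\mathbb R$, put $\sigma=\sum_{i\in s}y_i$ and
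$$
f_s(x,y,u)=(P_{s+n}-P_s)(x,z),\qquad z_i=\sigma+xy_i\ \ (i<n),\qquad z_n=\sigma+u.
$$
This polynomial has degree at most $k$ in $(y,u)$ for fixed $x$, and degree at most $k$ in $x$ for fixed $(y,u)$.

In these coordinates $t_s=\sigma$ and $t_{s+n}=\sigma+\eta u$, where $\eta=1/(x+|s|+1)\in[1/(2n),1/2]$. Suppose that $y\in Y_s$, all $|y_i|\ge\rho$, and $2\gamma\le|u|\le\rho$. Then $s$ is separated if $u<0$, and $s+n$ is separated if $u>0$. By (13),
$$
u\,f_s(x,y,u)>0.\tag{14}
$$

Now define
$$
\begin{aligned}
M(x)&=\max\{|f_s(x,y,u)|:\ s\subseteq[n-1],\ y\in Y_s,\ |u|\le\rho\},\\
W_s(x,y,u)&=(x+|s|+1)\big(f_s(x,y,u)-f_s(x,y,-u)\big).
\end{aligned}
$$
By (14), $M(x)>0$. By (11), for $y\in Y_s$, $|u|\le\rho$ and $\|d\|_1\le2n\rho$,
$$
|f_s(x,y+d,u)-f_s(x,y,u)|\le\Delta\doteq n^3\rho M(x)\le M(x)/4.\tag{15}
$$

Start from a point $(s,y,u)$ attaining $M(x)$. Multiply $y$ by $1-n\rho$, and then increase the modulus of each coordinate by $\rho$ with the sign prescribed by $Y_s$. This keeps $y$ in $Y_s$ and moves it by at most $2n\rho$. Next move $u$ by at most $2\gamma$ so that $2\gamma\le|u|\le\rho$.

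Each of the two moves changes $f_s$ by at most $M(x)/4$, by (15) and by Markov's inequality respectively. At the new point, $f_s(x,y,u)$ and $f_s(x,y,-u)$ have opposite signs by (14). Hence
$$
|W_s(x,y,u)|\ge M(x)\quad\text{for some }s,\ y\in Y_s,\ |u|\le\rho.\tag{16}
$$

**Part 4, two tied voxels.** This part shows that $W_s$ hardly depends on $s$:
$$
|W_s(x,y,u)-W_{s'}(x,y,u)|\le n^{10}\rho M(x)\quad\text{for }y\in Y_s\cap Y_{s'},\ |u|\le\rho.\tag{17}
$$
Such a $y$ vanishes wherever $s$ and $s'$ differ. It therefore suffices to treat $s'=s+i$, with $i\notin s$ and $y_i=0$, and to prove the bound with $n^9$ in place of $n^{10}$.

Write $\phi(u)=f_s(x,y,u)$ and $\psi(u)=f_{s+i}(x,y,u)$, and let $\sigma$ and $\eta$ be those of $s$. Evaluate
$$
P_{s+i+n}-P_{s+i}-P_{s+n}+P_s
$$
at $z_n=\sigma+u$, $z_i=\sigma+v$ and $z_j=\sigma+xy_j$ for the other $j$. The result is symmetric in $(u,v)$, since the probes $i$ and $n$ can be exchanged. By substitution, it equals
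$$
f_{s+i}\Big(x,\ y+\frac vx(e_i-\eta\mathbf 1),\ u-\eta v\Big)-f_s\Big(x,\ y+\frac vxe_i,\ u\Big),
$$
where $\mathbf 1$ is the all-ones vector.

On the squares $[0,\rho]^2$ and $[-\rho,0]^2$ one has $|u-\eta v|\le\rho$. There, by (15), this expression is within $2\Delta$ of $\psi(u-\eta v)-\phi(u)$. Consequently,
$$
E(u,v)=\psi(u-\eta v)-\phi(u)-\psi(v-\eta u)+\phi(v)
$$
satisfies $|E|\le4\Delta$ on both squares. Markov's inequality in each variable gives $|\partial_u\partial_vE|\le16k^4\Delta/\rho^2$. Dividing by $\eta$,
$$
|\psi''(u-\eta v)-\psi''(v-\eta u)|\le b/\rho^2,\qquad b=32nk^4\Delta.
$$

Taking $v=\eta u$ shows that $\psi''$ is within $b/\rho^2$ of $\psi''(0)$ on $[-(1-\eta^2)\rho,(1-\eta^2)\rho]$. This interval contains $[-\eta\rho,\eta\rho]$. Taking $v=0$ therefore shows that $|\psi''-\psi''(0)|\le2b/\rho^2$ on all of $[-\rho,\rho]$.

Let $\psi_o(u)=\psi(u)-\psi(-u)$, and define $\phi_o$ likewise. Taylor's formula gives $|\psi_o(u)-2\psi'(0)u|\le2b$, and so
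$$
|\psi_o(\eta u)-\eta\psi_o(u)|\le4b.
$$
On the other hand, $E(u,0)-E(-u,0)=\psi_o(u)+\psi_o(\eta u)-\phi_o(u)$. It follows that
$$
|W_{s+i}-W_s|=\frac{|(1+\eta)\psi_o(u)-\phi_o(u)|}{\eta}\le2n(8\Delta+4b)\le n^6\Delta=n^9\rho M(x),
$$
which proves (17).

**Part 5, many tied voxels.** The vector $y$ in (16) is now replaced by a sparse one. Let $\xi$ be a random vertex of $Y_s$ with mean $y$, and let $\bar\xi_\nu$ be the average of $\nu$ independent copies. Then
$$
\mathbb E[W_s(x,\bar\xi_\nu,u)]=Q(1/\nu),\qquad\nu=1,2,\dots,
$$
for a polynomial $Q$ of degree at most $k$ with $Q(0)=W_s(x,y,u)$.

To see this, expand a monomial of degree $d$ in $\nu\bar\xi_\nu$ and group the terms by which copies coincide. Its expectation is a polynomial in $\nu$ of degree at most $d$, and the coefficient of $\nu^d$ is the same monomial evaluated at $y$. Dividing by $\nu^d$ gives the claim.

Take $\nu_1=1$ and $\nu_{j+1}=\lceil e^h\nu_j\rceil$, so that $\nu_K\le K\Lambda=g$. Lagrange interpolation gives
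$$
Q(0)=\sum_{j=1}^KQ(1/\nu_j)\prod_{l\ne j}\frac{\nu_j}{\nu_j-\nu_l},
$$
and each product has modulus at most $\Gamma$ by (12). Some realization of some $\bar\xi_{\nu_j}$ therefore retains a fraction $1/(K\Gamma)$ of $|Q(0)|$. Together with (16), this shows that for every $x\in[2g,n]$ there are $s$, $|u|\le\rho$ and $y\in Y_s$ such that
$$
|W_s(x,y,u)|\ge\frac{M(x)}{K\Gamma},\qquad y\text{ has at most }g\text{ nonzero coordinates.}\tag{18}
$$

**Part 6, the Cauchy matrix.** Take $x_1=2g$ and $x_{j+1}=\lceil e^hx_j\rceil$, so that $x_K\le3g\Lambda\le n-g$. Let $\lambda_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ be the divided-difference weights for $x_1,\dots,x_K$. Since $K=k+2$, the sum $\sum_j\lambda_jF(x_j)$ vanishes for every polynomial $F$ of degree at most $k$.

Let $\mu=\max_j|\lambda_j|M(x_j)>0$ be attained at $j^*$. Choose $s,y,u$ as in (18) for $x=x_{j^*}$, and put $w_j=\lambda_jW_s(x_j,y,u)$. Then
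$$
|w_{j^*}|\ge\mu/(K\Gamma).\tag{19}
$$

For each $i\le K$ one has $g\le x_i-1\le n-1-g$. As $y$ has at most $g$ nonzero coordinates, there is a set $s_i\subseteq[n-1]$ with $y\in Y_{s_i}$ and $|s_i|+1=x_i$. By the definition of $W$, the function $x\mapsto W_{s_i}(x,y,u)/(x+x_i)$ is a polynomial of degree at most $k$. The weights $\lambda_j$ annihilate it, so (17) gives
$$
\Big|\sum_{j=1}^K\frac{w_j}{x_i+x_j}\Big|\le\sum_{j=1}^K\frac{n^{10}\rho\,|\lambda_j|M(x_j)}{x_i+x_j}\le n^{10}\rho\mu,\qquad i=1,\dots,K.
$$

The inverse of the Cauchy matrix $(1/(x_i+x_j))$ has the entries [13]
$$
\frac{4x_ix_j}{x_i+x_j}\prod_{l\ne i}\frac{x_i+x_l}{x_i-x_l}\prod_{l\ne j}\frac{x_j+x_l}{x_j-x_l}.
$$
By (12), they have modulus at most $2n\Gamma^2$. Hence $|w_{j^*}|\le2Kn^{11}\Gamma^2\rho\mu$. Comparing with (19),
$$
1\le2K^2n^{11}\Gamma^3\rho=2K^2/n^2<1,
$$
which is a contradiction.

**Part 7, choice of scale.** It has been shown that every loss has regret greater than $\gamma n^{-5}\ge n^{-20}\Gamma^{-3}$. Thus, for any integer $\Lambda\ge2$ with $N\ge264K\Lambda^3$,
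$$
\varepsilon(k,N)\ge(4K\Lambda^2)^{-20}\exp\Big(-\frac{3\pi^2K}{2\log\Lambda}\Big).
$$
For $N\ge6400k$, take
$$
\Lambda=\min\Big\{\big\lfloor(N/(792k))^{1/3}\big\rfloor,\ \big\lceil e^{\sqrt k}\big\rceil\Big\}.
$$
This choice is admissible because $\Lambda\ge2$ and $K\le3k$. It satisfies $\log\Lambda\le2\sqrt k$, and $\log\Lambda$ is at least a positive absolute constant times $\min\{\log(N/k),\sqrt k\}$. Therefore $\log(1/\varepsilon(k,N))=O(\Phi)$. ∎

### A.5 Proof of Theorem 3

Let $\delta=6/N\le0.03$. With probability $\delta$, let $L$ be the whole image. Otherwise let $L$ be $\{1\}$, $\{2\}$ or $\{3\}$, with conditional probabilities $0.6$, $0.2$ and $0.2$. Write $m^0=(0.6,0.2,0.2,0,\dots,0)$ and $s=\{1\}$.

**Part 1, the minimizers.** With probability at least $1-k\delta\ge0.97$, no annotation is the whole image. On this event $|\bar L|=1$, so the conditional expectation of $\mathrm D_{\bar L}(c)$ is $\mathrm D_{m^0}(c)$.

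Lemma 1 applies to $m^0$ and $s$ with $\tau=0.3$ and $\beta=0.1$. If $\|c-s\|_1\ge1/2$, it gives $\mathrm D_{m^0}(s)-\mathrm D_{m^0}(c)\ge0.04$, and hence
$$
\mathbb E[\mathrm D_{\bar L}(s)-\mathrm D_{\bar L}(c)]\ge0.97\cdot0.04-0.03>0.
$$
Every minimizer therefore satisfies $\|c-s\|_1<1/2$, and thresholding it at $1/2$ gives $s$.

**Part 2, their Dice score.** The true marginal function is $m=(1-\delta)m^0+\delta\mathbf 1$, with $|m|=7-\delta$. Thus
$$
\mathrm D_m(s)=\frac{2(0.6+0.4\delta)}{8-\delta}<0.16,\qquad \mathrm D_m^*\ge\mathrm D_m(\{1,2,3\})=\frac{2(1+2\delta)}{10-\delta}>0.2,
$$
and the difference exceeds $0.04$. ∎
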